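# Forgetting of Initial Social Power in the DeGroot–Friedkin Model with Dynamic Topology: Exact Conditions and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot–Friedkin model, individuals revise their self-weights as they discuss a sequence of issues. Ye, Liu, Anderson, Yu and Başar proved that initial self-weights below one are forgotten exponentially fast when the network switches among finitely many strongly connected, non-star topologies. This paper treats arbitrary sequences of topologies on $n\ge3$ individuals. First, we show that such self-weights are forgotten, from every starting issue, if and only if no fixed pair of individuals holds all the eigenvector centrality up to a summable remainder. Second, we give a necessary and sufficient condition for uniformly exponential forgetting. Third, for rooted topologies with all centralities at most $g<1/2$, we prove convergence at the rate $2g/\big(1-2g+\sqrt{(1-2g)^2+4g^2}\big)$, with a prefactor independent of $n$. This rate is optimal when $n\ge2\lfloor1/g\rfloor$. Last, for finite families of strongly connected topologies that may include stars, we prove an $O(1/s)$ bound after $s$ issues, whose order cannot be improved in general.

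## I. Introduction

Opinion dynamics concerns the way in which the members of a group influence one another's views. In the French–DeGroot model [1], [2], each individual repeatedly averages its opinion with those of its neighbours. The weight of an individual's initial opinion in the outcome is called its *social power*.

The DeGroot–Friedkin model [4] couples this process with reflected self-appraisal [3]. A group discusses one issue after another, and each individual takes its social power on one issue as its self-weight on the next. The remaining weight is shared among its neighbours according to a *relative interaction matrix*. For a constant, strongly connected topology, the self-weights converge to an interior equilibrium, unless the graph is a star, in which case the centre acquires all the power [4]. Constant reducible topologies were analysed in [8].

Relationships change with the issue, and simulations in [5] suggested that the initial self-weights still become irrelevant when they do. The closest work to this paper is that of Ye, Liu, Anderson, Yu and Başar [6]. Their Theorem 4 proves exponential forgetting under arbitrary switching within a *finite* set of *strongly connected*, *non-star* topologies. Their Lemma 6 gives an explicit rate, essentially $2g/(1-g)$, when the largest eigenvector centrality $g$ is below $1/3$. They leave open the case of graphs that are not strongly connected.

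Chen, Duan, Friedkin and Bullo [7] subsequently proved convergence to a ball around an equilibrium for switching networks. They also studied stochastic variants and convergence rates of the original model. Other work interprets the constant-topology map as mirror descent [9], studies it as a nonlinear Markov chain [10], or adds stubborn individuals [11] or signed interactions [12]. To our knowledge, neither an exact condition for forgetting nor the optimal rate under switching has been obtained.

### A. Contributions of This Paper

We remove all three restrictions on the topology in [6, Theorem 4]. Throughout, $n\ge3$ and all initial self-weights are below one.

1. Theorem 1 characterises the sequences of topologies for which initial conditions are forgotten from every starting issue. The only obstruction is a fixed pair of individuals that leaves a summable amount of centrality to everyone else.
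2. Theorem 2 characterises uniformly exponential forgetting. The only obstruction is an individual whose centrality is arbitrarily close to $1/2$ over arbitrarily long runs of issues.
3. Theorem 3 gives an explicit rate for rooted topologies with centralities at most $g$, for every $g<1/2$. It is the exact worst-case rate if $n\ge2\lfloor1/g\rfloor$. As $g\uparrow1/3$, the bound of [6] tends to $1$, while ours tends to $0.618\ldots$.
4. Theorem 4 gives an explicit bound for all sequences of rooted topologies. For a finite set of strongly connected graphs, stars included, the bound is $O(1/s)$.

We use contraction analysis [13] with the transformed virtual displacement introduced in [6]. The main new tool is a family of state-dependent seminorms, in the spirit of the Finsler–Lyapunov functions of [14].

### B. Structure of the Rest of the Paper

Section II describes the model and the problem. Section III develops the contraction estimates for one issue, and Section IV applies them to dynamic topologies. Section V gives examples and Section VI concludes.

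## II. Background and Problem Statement

Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, with vertices $\mathbf e_1,\dots,\mathbf e_n$. Write $z_+=\max\{z,0\}$. The largest and second largest entries of a vector $x$ are $x_{[1]}$ and $x_{[2]}$. For $x\in\Delta_n$ other than a vertex, put

$$r(x)=1-x_{[1]}-x_{[2]},\qquad \Sigma(x)=\frac{x_{[2]}}{1-x_{[1]}}\le1 .$$

### A. Graph Theory

The topology on issue $s=0,1,2,\dots$ is given by a relative interaction matrix $C(s)$. Our only standing assumption is the following.

**Assumption 1.** We have $n\ge3$, and each $C(s)\in\mathbb R^{n\times n}$ is row-stochastic with zero diagonal.

Regard such a matrix $C$ as a Markov chain, with closed communicating classes $V_1,\dots,V_K$. Each has at least two members. We call $C$ *rooted* if $K=1$; equivalently, its graph contains a directed spanning tree.

A rooted $C$ has a unique stationary distribution $\gamma$, the vector of *centralities*. Since $\gamma_i=\sum_{j\ne i}\gamma_jc_{ji}\le1-\gamma_i$, this vector lies in

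$$\Gamma=\{\gamma\in\Delta_n:\gamma_i\le1/2\text{ for all }i\}.$$

For irreducible $C$, we have $\gamma_i=1/2$ exactly when $c_{ji}=1$ for all $j\ne i$, that is, when the graph is a star with centre $i$.

We write $\gamma(s)$ for the centrality vector of $C(s)$, and **set $\gamma(s)=0$ if $C(s)$ is not rooted**.

### B. The DeGroot–Friedkin Model

Given self-weights $x(s)\in[0,1)^n$, opinions on issue $s$ are averaged using the matrix $W(s)=X(s)+(I-X(s))C(s)$, where $X(s)=\operatorname{diag}(x(s))$. The new self-weights are

$$x(s+1)^\top=\frac1n\mathbf 1^\top\lim_{T\to\infty}\frac1T\sum_{t<T}W(s)^t. \tag{1}$$

This is the rule of [4], [6], extended to reducible graphs as in [8]. The time average only matters when the powers of $W(s)$ do not converge. As in [6], the initial self-weights need not sum to one.

When considering one issue, we use a prime for values on the next issue. Since all $x_i<1$, the chain $W$ is the chain $C$ with finite holding times inserted. The two chains thus have the same closed classes and absorption probabilities.

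Let $p_k\ge2/n$ be the probability of absorption in $V_k$ from a uniform start, and let $\gamma^k$ be the stationary distribution of $C$ on $V_k$. From $I-W=(I-X)(I-C)$ we obtain

$$x_i'=p_k\,\frac{\gamma_i^k/(1-x_i)}{\sum_{l\in V_k}\gamma^k_l/(1-x_l)},\qquad i\in V_k, \tag{2}$$

and $x_i'=0$ for transient $i$. In particular $x'\in\Delta_n\cap[0,1)^n$. For rooted $C$, this becomes

$$x'=F_\gamma(x),\qquad F_\gamma(x)_i=\frac{\gamma_i/(1-x_i)}{\sum_l\gamma_l/(1-x_l)}. \tag{3}$$

We use (3) for any $\gamma\in\Gamma$. With the odds $u_i=x_i/(1-x_i)$, it implies

$$\gamma_i=\frac{x_i'(1-x_i)}{\sum_lx_l'(1-x_l)},\qquad u_i'=\frac{\gamma_i(1+u_i)}{\sum_{l\ne i}\gamma_l(1+u_l)}. \tag{4}$$

### C. The Dynamic Topology Problem

Let $x(s)$ and $y(s)$ be trajectories of (1) for the same sequence $C(s)$.

**Definition 1.** The system *forgets its initial conditions* if $\|x(s)-y(s)\|_1\to0$ for every starting issue $s_0$ and all $x(s_0),y(s_0)\in[0,1)^n$.

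It forgets them *uniformly exponentially* if there is $\mu\in(0,1)$ such that, for each $m\in(0,1)$, some constant $K_m$ satisfies

$$\|x(s)-y(s)\|_1\le K_m\,\mu^{s-s_0}$$

for all $s\ge s_0\ge0$ and all $x(s_0),y(s_0)\in[0,m]^n$.

We quantify over $s_0$, as in the definition of weak ergodicity [16], because a reducible topology can merge distinct trajectories in finite time. Forgetting implies what [6] calls convergence to a unique limiting trajectory.

**Objective 1.** To determine which sequences $C(s)$ have these two properties, and to find the worst-case rate.

### D. Virtual Dynamics

For $\theta\in[0,1]$, consider the trajectory starting at $(1-\theta)x(s_0)+\theta y(s_0)$, and let $\delta x(s)$ be its derivative with respect to $\theta$. Along this trajectory define

$$v_i=\frac{\delta x_i}{1-x_i},\qquad D=\max_iv_i-\min_iv_i .$$

The variable $v$ is the transformed displacement of [6]. Differentiating (2) gives

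$$\delta x_i'=x_i'(v_i-\bar v_k),\qquad \bar v_k=\frac1{p_k}\sum_{l\in V_k}x_l'v_l,\qquad i\in V_k. \tag{5}$$

The mean absolute deviation of a random variable is at most half its range, so $\|\delta x'\|_1\le D/2$. Hence

$$\|x(s+1)-y(s+1)\|_1\le\frac12\int_0^1D(s)\,d\theta. \tag{6}$$

It therefore suffices to bound $D(s)$ for each fixed $\theta$.

## III. Contraction Analysis for a Single Issue

### A. Fundamental Contraction Analysis

We first show that $D$ never increases.

**Lemma 1.** (i) Let $x'=F_\gamma(x)$ with $\gamma\in\Gamma$. Put $\pi_{ik}=x_k'/(1-x_i')$, so that $\sum_{k\ne i}\pi_{ik}=1$. Then

$$v_i'=x_i'\sum_{k\ne i}\pi_{ik}(v_i-v_k). \tag{7}$$

If $i\ne j$ and $a=x_i'\ge b=x_j'$, then

$$v_i'-v_j'=\frac b{1-b}(v_i-v_j)+\frac{a-b}{1-b}\sum_{k\ne i}\pi_{ik}(v_i-v_k). \tag{8}$$

Consequently $|v_i'-v_j'|\le(a+b)D$, and

$$D'\le\frac{x'_{[1]}}{1-x'_{[2]}}\,D\le\big(1-r(x')\big)D. \tag{9}$$

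(ii) If $C$ is not rooted, then $D'\le\frac n{n+2}D$.

*Proof.* (i) Here $\delta x_i'=x_i'(v_i-\bar v)$ with $\bar v=\sum_lx_l'v_l$, which gives (7). If $A$ denotes the sum in (7), then $v_i'=aA$ and

$$v_j'=\frac b{1-b}\big[(1-a)A-(v_i-v_j)\big].$$

Subtraction gives (8). The coefficients in (8) are nonnegative and sum to $a/(1-b)$. This is at most $a+b$, because $a+b\le1$. The remaining claims follow.

(ii) Every $p_k$ is now at most $1-2/n$. For $i\in V_k$, write $p=p_k$ and $x_i'=pz$. By (5),

$$|v_i'|\le\frac{pz(1-z)}{1-pz}\,D\le\min\Big\{pz,\ \frac p{2-p}\Big\}D .$$

The last bound uses $z(1-z)(2-p)\le1-pz$, which is affine in $p$ and holds at $p=0$ and $p=1$. Transient nodes have $v_i'=0$.

If $i$ and $j$ lie in different closed classes $V_k,V_l$, then $|v_i'-v_j'|\le(p_k+p_l)D/(1+2/n)$. Otherwise $|v_i'-v_j'|\le(1-2/n)D$. Both bounds are at most $nD/(n+2)$. ∎

**Remark 1.** On the simplex, $1-x_i=\sum_{k\ne i}x_k$. Thus (3) is a Sinkhorn scaling step for the matrix $\mathbf 1\mathbf 1^\top-I$, and $D'\le D$ is an instance of the classical nonexpansiveness of such steps in Hilbert's projective metric [15]. The strict contraction in [15] requires a positive matrix, so it is not available here.

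### B. Extending the Contraction Analysis

The factor in (9) can be close to one when an individual holds most of the power. We compensate with state-dependent weights.

Fix $\lambda\in(0,1]$ and put $\omega=\lambda+\lambda^2$. For $x\in[0,1)^n$ and $i\ne k$, define

$$L_i=1+(u_i-\lambda)_+,\qquad M_i=L_i+\omega,\qquad d_{ik}=\Big(\frac{1-x_k}{1-x_i}-L_i\Big)_+,$$

$$\psi_{ik}=\frac{M_i-d_{ik}}{M_i^2},\qquad N_\lambda(x,v)=\max_{i\ne k}\frac{|v_i-v_k|}{\psi_{ik}} .$$

**Lemma 2.** We have $0\le d_{ik}\le\lambda$. If $x_i\ge x_k$, then $\psi_{ik}\le\psi_{ki}$. The quantity $N_\lambda(x,v)$ is nondecreasing in $\lambda$, and

$$\max\Big\{D,\ \frac D{2(1-x_{[1]})}\Big\}\le N_\lambda(x,v)\le\frac{9D}{2(1-x_{[1]})}. \tag{10}$$

*Proof.* The first claim follows from $(1-x_k)/(1-x_i)\le1+u_i\le L_i+\lambda$. If $x_i\ge x_k$, then $d_{ki}=0$, and so $\psi_{ki}=1/M_k\ge1/M_i\ge\psi_{ik}$.

Next, $M_i=1+\max\{u_i,\lambda\}+\lambda^2\ge3\lambda\ge3d_{ik}$. Both $M_i$ and $d_{ik}$ are nondecreasing in $\lambda$. The function $(M-d)/M^2$ is nonincreasing in both variables on $\{M\ge2d\}$, which proves monotonicity.

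Finally, $1+u_i\le M_i\le3(1+u_i)$ gives $\frac29(1-x_i)\le\psi_{ik}\le1-x_i$. Since $\max_k|v_i-v_k|\ge D/2$ for every $i$, (10) follows. ∎

The next lemma is the central estimate of the paper.

**Lemma 3.** Let $x\in[0,1)^n$, $\gamma\in\Gamma$, $x'=F_\gamma(x)$ and $\lambda\in(0,1]$. Suppose that

$$\Sigma(x')\le\lambda\qquad\text{and}\qquad\frac{\gamma_i}{1-\gamma_i}\le\frac\lambda{1+\lambda-\lambda^2}\quad\text{for all }i. \tag{11}$$

Then $N_\lambda(x',v')\le\lambda N_\lambda(x,v)$. In particular, $N_1(x',v')\le N_1(x,v)$ for every $\gamma\in\Gamma$.

*Proof.* By homogeneity, assume $N_\lambda(x,v)\le1$. By Lemma 2, it suffices to prove $|v_i'-v_j'|\le\lambda\psi_{ij}(x')$ when $a=x_i'\ge b=x_j'$. If $a=0$, the left side vanishes. Otherwise put

$$u=\frac a{1-a},\qquad\sigma=\frac b{1-a}=\pi_{ij},\qquad\text{so that }0\le\sigma\le\min\{u,\lambda\}.$$

*Part 1: Reduction to a scalar inequality.* Let $L_i,M_i,d_{ik}$ be evaluated at $x$, and set

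$$\bar d=\sum_{k\ne i}\pi_{ik}d_{ik},\qquad\hat d=\frac\sigma ud_{ij}+\Big(1-\frac\sigma u\Big)\bar d,\qquad S=M_i+\hat d .$$

Since $b/a=\sigma/u$ and $\psi_{ik}$ is affine in $d_{ik}$, (8) yields

$$|v_i'-v_j'|\le\frac a{1-b}\cdot\frac{M_i-\hat d}{M_i^2}\le\frac u{(u+1-\sigma)S}. \tag{12}$$

By the first identity in (4), and by (11),

$$u=\frac{\gamma_i}{1-\gamma_i}\sum_{k\ne i}\pi_{ik}\frac{1-x_k}{1-x_i}\le\frac{\lambda(L_i+\bar d)}{1+\lambda-\lambda^2}.$$

Moreover, $\bar d-\hat d=\frac\sigma u(\bar d-d_{ij})\le\frac\sigma u(1-\sigma)\lambda$. Together these give

$$\lambda S\ge(1+\lambda-\lambda^2)u+\lambda\omega-\frac{\lambda^2\sigma(1-\sigma)}u. \tag{13}$$

Now let $L,M,d$, without subscripts, denote $L_i,M_i,d_{ij}$ evaluated at $x'$. If $u\le\lambda$, then $L=1$ and $d=u-\sigma$. If $u>\lambda$, then $L=u+1-\lambda$ and $d=\lambda-\sigma$. In both cases $L+d=u+1-\sigma$. By (12), it remains to prove

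$$\lambda S\ge R,\qquad\text{where}\quad R=\frac{uM^2}{(L+d)(M-d)}=\frac{uM^2}{LM+d(\omega-d)}. \tag{14}$$

*Part 2: The case $u\le\lambda$.* Here $R\le uM\le\lambda(1+\omega)\le\lambda S$.

*Part 3: The case $u>\lambda$.* We have $L\ge\max\{1,u\}$ and

$$\frac uL-\lambda=\frac{(1-\lambda)(u-\lambda)}L\ge0. \tag{15}$$

Also $\sigma(1-\sigma)=\sigma(1-\lambda)+\sigma d\le\lambda(1-\lambda)+\sigma d$. Hence (13) gives

$$\lambda S\ge R_0-\frac{\lambda^2\sigma d}u,\qquad R_0=(1+\lambda-\lambda^2)u+\lambda\omega-\frac{\lambda^3(1-\lambda)}u .$$

Using $uM/L=u+\omega u/L$ and (15), we find

$$R_0-\frac{uM}L=\lambda(1-\lambda)(u-\lambda)\Big[1+\frac\lambda u-\frac{1+\lambda}L\Big]\ge0 .$$

On the other hand, $\omega-d=\sigma+\lambda^2$, so

$$\frac{uM}L-R=\frac{uM\,d(\sigma+\lambda^2)}{L(L+d)(M-d)}\ge\frac{ud(\sigma+\lambda^2)}{L(L+d)}\ge\frac{ud\sigma}{L^2}\ge\frac{\lambda^2\sigma d}u .$$

The second inequality uses $\lambda^2L\ge\sigma d$, and the third uses (15). The last three displays imply (14).

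For $\lambda=1$, both conditions in (11) hold automatically. ∎

To use Lemma 3 with $\lambda<1$, we need to control $\Sigma$.

**Lemma 4.** Let $\gamma_i\le g<1/2$ for all $i$, and put $\kappa=1/g-2$. If $x\in\Delta_n\cap[0,1)^n$ and $\Sigma(x)\le\lambda$, then

$$\Sigma(F_\gamma(x))\le f(\lambda):=\frac{1+\lambda}{1+\lambda+\kappa}.$$

*Proof.* Let $i,j$ index the two largest entries of $x'=F_\gamma(x)$, labelled so that $x_j\le x_i$. Then $x_j\le\lambda(1-x_i)\le\lambda(1-x_j)$, so $1/(1-x_j)\le1+\lambda$. Hence

$$\frac{x_j'}{1-x_i'}=\frac{\gamma_j/(1-x_j)}{\gamma_j/(1-x_j)+\sum_{k\ne i,j}\gamma_k/(1-x_k)}\le\frac{g(1+\lambda)}{g(1+\lambda)+1-2g}=f(\lambda).$$

If $x_j'\le x_i'$, the left side is $\Sigma(x')$. Otherwise $\Sigma(x')=x_i'/(1-x_j')\le x_j'/(1-x_i')$, because $(x_j'-x_i')(1-x_i'-x_j')\ge0$. ∎

## IV. Dynamic Relative Interaction Topology

### A. Convergence for Arbitrary Switching

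Away from the vertices of the simplex, slow contraction forces one fixed pair to hold almost all the centrality.

**Lemma 5.** Let $\varepsilon\in(0,1)$ and $\eta=\min\{2/(n+2),\varepsilon^3/4\}$. Let $s_1<s_2$. Suppose that $x_{[1]}(t)\le1-\varepsilon$ for $s_1\le t\le s_2$, and that $D(s_2)>(1-\eta)D(s_1)$. Then there are $i\ne j$ with

$$\sum_{t=s_1}^{s_2-1}\big(1-\gamma_i(t)-\gamma_j(t)\big)\le\frac1\varepsilon\ln\frac{D(s_1)}{D(s_2)}.$$

*Proof.* Each ratio $D(t+1)/D(t)$, for $s_1\le t<s_2$, exceeds $1-\eta$. By Lemma 1(ii), the corresponding matrices $C(t)$ are rooted. By (9), the numbers $r_t=r(x(t))$, for $s_1<t\le s_2$, satisfy

$$r_t<\eta,\qquad\sum_tr_t\le\ln\frac{D(s_1)}{D(s_2)}.$$

For these $t$, we have $x_{[2]}(t)\ge\varepsilon-\eta\ge\varepsilon/2>r_t$. The pair $P_t$ indexing the two largest entries of $x(t)$ is therefore unique.

Suppose that $P_{t+1}=\{i,j\}\ne P_t$ for some $s_1<t<s_2$. Then $x_i(t)+x_j(t)\le1-\varepsilon/2$, and Lemma 1 gives $|v_i(t)-v_j(t)|\le(1-\varepsilon/2)D(s_1)$. With $x'=x(t+1)$, (7) yields

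$$D(t+1)\le\|v(t+1)\|_1\le\sum_k\sum_{l\ne k}x_k'\pi_{kl}\,|v_k(t)-v_l(t)| .$$

The weights $x_k'\pi_{kl}$ sum to one. The terms $(i,j)$ and $(j,i)$ have total weight at least $2x_i'x_j'\ge\varepsilon^2/2$. Thus $D(t+1)\le(1-\varepsilon^3/4)D(s_1)$, a contradiction.

Hence $P_t=\{i,j\}$ is constant. By (4), $1-\gamma_i(t)-\gamma_j(t)\le r_{t+1}/\varepsilon$, and summing completes the proof. ∎

**Theorem 1.** Under Assumption 1, system (1) forgets its initial conditions if and only if

$$\sum_{s=0}^\infty\big(1-\gamma_i(s)-\gamma_j(s)\big)=\infty\qquad\text{for all }i\ne j, \tag{16}$$

where $\gamma(s)=0$ when $C(s)$ is not rooted.

*Proof. Part 1: Sufficiency.* By (6) and dominated convergence, it suffices to show that $D(s)\to0$ for each $\theta$. Suppose instead that $D(s)\downarrow D_\infty>0$.

By Lemma 1(ii), $C(s)$ is rooted for all large $s$. By Lemma 3, $N_1(x(s),v(s))$ is then bounded. The lower bound in (10) gives $\varepsilon\in(0,1)$ with $x_{[1]}(s)\le1-\varepsilon$ for all $s$.

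Take $\eta$ from Lemma 5, and choose $s_1$ with $D_\infty>(1-\eta)D(s_1)$. For every $s_2>s_1$, some pair has its sum over $[s_1,s_2)$ bounded by $\varepsilon^{-1}\ln(D(s_1)/D_\infty)$. One pair occurs for infinitely many $s_2$, contradicting (16).

*Part 2: Necessity.* After relabelling, suppose that $\xi(s)=1-\gamma_1(s)-\gamma_2(s)$ is summable. For large $s$, $C(s)$ is rooted and $\|\gamma(s)-\gamma^\circ\|_1=2\xi(s)$, where $\gamma^\circ=(\mathbf e_1+\mathbf e_2)/2$.

Let $\mathcal A=\{x\in\Delta_n:x_{[1]}\le3/4\}$ and $q(x)=1-x_1-x_2$. The map $F_{\gamma^\circ}$ fixes each point of $\mathcal A$ with $q=0$. Every $x\in\mathcal A$ is at distance $2q(x)$ from such a point. Since $(\gamma,x)\mapsto F_\gamma(x)$ is Lipschitz on $\Gamma\times\mathcal A$, there is a constant $H$ such that, for large $s$ and $x\in\mathcal A$,

$$\|F_{\gamma(s)}(x)-x\|_1\le H\big(\xi(s)+q(x)\big).$$

The denominator in (3) is at least one, so also $q(F_{\gamma(s)}(x))\le4\xi(s)$.

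Choose $s_0$ so large that these estimates apply and $5H\sum_{s\ge s_0}\xi(s)<1/12$. Start two trajectories at $\frac23\mathbf e_1+\frac13\mathbf e_2$ and $\frac13\mathbf e_1+\frac23\mathbf e_2$. By induction, each stays within distance $1/12$ of its starting point, and hence in $\mathcal A$. Their distance from each other never falls below $1/2$. ∎

### B. Exponential Convergence

**Theorem 2.** Under Assumption 1, system (1) forgets its initial conditions uniformly exponentially if and only if there are an integer $T\ge1$ and $\delta>0$ such that

$$\min_{s\le t<s+T}\gamma_i(t)\le\tfrac12-\delta\qquad\text{for all }i\text{ and }s, \tag{17}$$

where $\gamma(t)=0$ when $C(t)$ is not rooted.

*Proof. Part 1: Sufficiency.* On a rooted issue, (4) gives $u_i'\le\frac{\gamma_i}{1-\gamma_i}(1+u_i)$. On any other issue, $x_i'\le1-2/n$. In both cases

$$u_i'\le\frac{\gamma_i}{1-\gamma_i}\,u_i+n\le2\gamma_iu_i+n .$$

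Thus $u_i(s+1)\le u_i(s)+n$, and (17) gives $u_i(s+T)\le(1-2\delta)u_i(s)+nT$.

Consider initial conditions in $[0,m]^n$. After a delay depending only on $m,n,T,\delta$, all odds stay below $nT/\delta$. From then on, $x_{[1]}\le1-\varepsilon$ with $\varepsilon=\delta/(\delta+nT)$.

Since $1-\gamma_i-\gamma_j\ge\frac12-\gamma_i\ge0$, the sum in Lemma 5 is at least $\delta$ for every pair and every window of length $T$. After the delay, that lemma therefore yields

$$D(s+T)\le\max\{1-\eta,\ e^{-\varepsilon\delta}\}\,D(s).$$

The factor is below one and independent of $m$ and $s_0$. Since $D$ is nonincreasing and $D(s_0)\le2/(1-m)$, the claim follows from (6).

*Part 2: Necessity.* Suppose that the system forgets uniformly exponentially with rate $\mu$, but (17) fails. For each large $k$, some individual then has centrality above $\frac12-\frac1k$ throughout a window $[s_k,s_k+k)$. All matrices in this window are rooted.

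Passing to a subsequence and relabelling, we may assume that $\gamma(s_k+t)\to\hat\gamma(t)\in\Gamma$ for each $t\ge0$, with $\hat\gamma_1(t)=1/2$. By continuity, the system $x(t+1)=F_{\hat\gamma(t)}(x(t))$ satisfies the estimate of Definition 1 from $s_0=0$, with the same $\mu$.

Fix $a\in(\max\{\mu,1/2\},1)$. Start this system at $x(0)=\theta\mathbf e_1$, for $a\le\theta\le(1+a)/2$, and differentiate with respect to $\theta$. Since $x_1+x_l\le1$, we have $1\le1+u_l\le1/x_1$ for $l\ne1$. Then (4) gives $u_1\le u_1'\le1+u_1$, and hence

$$x_1(t)\ge a,\qquad\frac1{1-x_1(t)}\le t+\frac2{1-a}.$$

Let $\ell(t)=\min_{l\ne1}(v_1(t)-v_l(t))$, so that $\ell(0)\ge1$. Individual 1 always has the largest self-weight. By (8), $\ell(t+1)\ge a\,\ell(t)$. For $t\ge1$, it follows that

$$\frac{\partial x_1(t)}{\partial\theta}\ge x_1(t)\big(1-x_1(t)\big)\ell(t-1)\ge\frac{a^t}{t+2/(1-a)} .$$

Integrating over $\theta$ contradicts the bound $K_m\mu^t$ for $m=(1+a)/2$, because $a>\mu$. ∎

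**Remark 2.** The hypotheses of [6, Theorem 4] imply (17) with $T=1$.

### C. The Optimal Convergence Rate

For $0<g<1/2$, let $\rho(g)\in(0,1)$ be the solution of $1/\rho-\rho=1/g-2$. Explicitly,

$$\rho(g)=\frac{2g}{1-2g+\sqrt{(1-2g)^2+4g^2}}<2g .$$

For $x(0),y(0)\in[0,m]^n$ with $m<1$, put

$$B=\frac{9\,\|x(0)-y(0)\|_1}{4(1-m)^2}.$$

Along the segment joining these points, $D(0)\le\|x(0)-y(0)\|_1/(1-m)$. By (10), the initial value of $N_1$ is therefore at most $2B$.

**Theorem 3.** Let $0<g<1/2$ and $\rho=\rho(g)$.

(i) Under Assumption 1, suppose that every $C(s)$ is rooted and that $\gamma_i(s)\le g$ for all $i,s$. Then

$$\|x(s)-y(s)\|_1\le B\,\rho^{\,s-3}\qquad\text{for all }s\ge1 .$$

(ii) Let $n\ge2\lfloor1/g\rfloor$. There are a sequence $C(s)$ of period two satisfying the hypotheses of (i), two trajectories, and $c>0$ such that $\|x(s)-y(s)\|_1\ge c\rho^s$ for all $s$. If $\rho$ is replaced in this lower bound by any given smaller positive number, both matrices can be chosen irreducible.

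*Proof.* (i) The function $f$ of Lemma 4 is increasing, with $f(1)<1$ and $f(\rho)=\rho$. Define $\lambda_0=\lambda_1=1$ and $\lambda_{s+1}=f(\lambda_s)$ for $s\ge1$. This sequence is nonincreasing and bounded below by $\rho$. By Lemma 4, $\Sigma(x(s))\le\lambda_s$ for $s\ge1$, along every trajectory.

The function $\lambda/(1+\lambda-\lambda^2)=1/(1+1/\lambda-\lambda)$ is increasing on $(0,1]$ and equals $g/(1-g)$ at $\lambda=\rho$. Thus (11) holds on issue $s$ with $\lambda=\lambda_{s+1}$. Lemma 3 and the monotonicity in Lemma 2 give

$$N_{\lambda_{s+1}}\big(x(s+1),v(s+1)\big)\le\lambda_{s+1}\,N_{\lambda_s}\big(x(s),v(s)\big).$$

By (10), $D(s)\le2B\prod_{t=1}^s\lambda_t$.

On $(0,1]$ we have $\lambda f'(\lambda)/f(\lambda)\le\lambda/(1+\lambda)\le1/2$. Hence $\ln(\lambda_t/\rho)\le2^{1-t}\ln(1/\rho)$ for $t\ge1$, and so $\prod_{t=1}^s\lambda_t\le\rho^{s-2}$. The result follows from (6).

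(ii) Put $k=\lfloor1/g\rfloor-1$, so that $(1-2g)/k<g$. Choose disjoint sets $G_0,G_1\subset\{3,\dots,n\}$ of size $k$. For $\lambda\in(0,\rho]$, let $a=\lambda/(1+\lambda)$ and define

$$y_1(s)=y_2(s)=a,\qquad y_i(s)=\frac{1-2a}k\quad(i\in G_{s\bmod2}),$$

with all other entries zero. Let $\gamma(s)\in\Delta_n$ have entries proportional to $y_i(s+1)(1-y_i(s))$. Then $y(s)$ is a trajectory of (3). Direct calculation gives

$$\gamma_1=\gamma_2=\frac{a(1-a)}{1-2a^2},\qquad\frac1{\gamma_1}-2=\frac1\lambda-\lambda,$$

and every other nonzero centrality equals $(1-2\gamma_1)/k$.

For $\lambda=\rho$, all centralities are at most $g$. For $\lambda<\rho$ sufficiently close to $\rho$, all are strictly below $g$. In the latter case, perturb entries $3,\dots,n$ of the two vectors $y(s)$ to make them positive, preserving their sum, and define $\gamma(s)$ by the same rule. For a small perturbation, all centralities lie in $(0,g)$, and $\gamma_1=\gamma_2$ still holds. Lemma 6 in the Appendix realises these vectors by rooted matrices in the first case and by irreducible matrices in the second.

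Take any positive $x(0)\in\Delta_n$ with $x_1(0)\ne x_2(0)$, and let $h(s)=x_1(s)/x_2(s)-1$. Since $\gamma_1=\gamma_2$, (3) gives

$$h(s+1)=\frac{x_2(s)}{1-x_1(s)}\,h(s).$$

The factor is positive, and by (i) it equals $\lambda+O(\rho^s)$. Therefore $h(s)/\lambda^s$ never vanishes and has a nonzero limit. Finally, $\|x(s)-y(s)\|_1\ge|x_1(s)-x_2(s)|=x_2(s)|h(s)|$, and $x_2(s)\to a>0$. ∎

**Remark 3.** At $g=1/4$, the optimal rate is $\sqrt2-1\approx0.414$, compared with $2g/(1-g)=2/3$ in [6, Lemma 6]. At $g=1/3$ and $g=2/5$, where that lemma does not apply, the rates are approximately $0.618$ and $0.781$.

### D. Convergence Rate with Star Topologies

If centralities may reach $1/2$, convergence need not be exponential, but an explicit bound remains.

**Theorem 4.** Under Assumption 1, suppose that every $C(s)$ is rooted. With $B$ as above,

$$\|x(s+1)-y(s+1)\|_1\le\frac B{1+\sum_{t<s}r(\gamma(t))}\qquad\text{for all }s\ge0 .$$

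*Proof.* By Lemma 3, $N_1\le2B$ on every issue. Hence (10) gives $D\le2B$ and $2(1-x_{[1]})\ge D/(2B)$. Let $i$ and $j$ index the largest and second largest entries of $x'$. Then

$$\frac{1-x_j'}{x_i'}=1+\frac{\sum_{k\ne i,j}\gamma_k/(1-x_k)}{\gamma_i/(1-x_i)}\ge1+2(1-x_{[1]})\,r(\gamma)\ge1+\frac{r(\gamma)D}{2B}.$$

As long as $D'>0$, (9) yields $1/D'\ge1/D+r(\gamma)/(2B)$. If $D$ vanishes, it stays zero. Summing over the issues and applying (6) completes the proof. ∎

**Corollary 1.** Under Assumption 1, suppose that $C(s)$ takes values in a finite set of irreducible matrices, stars permitted. Then $\|x(s)-y(s)\|_1=O(1/s)$ for all initial conditions in $[0,1)^n$, with a constant independent of the switching sequence. Forgetting is uniformly exponential if and only if the runs of consecutive star topologies with a common centre have bounded length.

*Proof.* Since $n\ge3$, the quantity $r(\gamma)$ has a positive minimum over the set, and Theorem 4 applies. The centralities take finitely many values, and equal $1/2$ only at centres of stars. The stated condition is therefore equivalent to (17). ∎

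## V. Examples

In the following examples, $n=3$.

*Example 1 (Strong connectivity is not sufficient).* Let $\xi(s)=2^{-s-2}$ and

$$\gamma(s)=\Big(\frac{1-\xi(s)}2,\ \frac{1-\xi(s)}2,\ \xi(s)\Big).$$

By Lemma 6, each $\gamma(s)$ comes from a strongly connected, non-star graph. Condition (16) fails for the pair $\{1,2\}$, so the system does not forget its initial conditions in the sense of Definition 1.

*Example 2 (Alternating stars).* Let the topology alternate between two stars with different centres. By Corollary 1, forgetting is uniformly exponential, although this is false for either star alone.

*Example 3 (The order $1/s$ is attained).* Consider the star with $\gamma=(\frac12,\frac14,\frac14)$ and the complete graph with $\gamma=(\frac13,\frac13,\frac13)$. Both preserve the set $\{x\in\Delta_3:x_2=x_3\}$. On this set they act by

$$u_1'=u_1+\tfrac12\qquad\text{and}\qquad u_1'=\tfrac12\big(u_1+\tfrac12\big),$$

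respectively. Start from $u_1=1$ and from $u_1=2$. For $k\ge1$, apply the star $2^k$ times and then the complete graph $k$ times.

At $s=2^k+k$, the two odds are $1+2^{-k-1}$ and $1+3\cdot2^{-k-1}$. Thus $\|x(s)-y(s)\|_1\ge2/(9s)$. For this family, no $o(1/s)$ bound holds uniformly over switching sequences.

## VI. Conclusion

We have characterised forgetting and uniformly exponential forgetting in the DeGroot–Friedkin model for arbitrary sequences of topologies. The first is obstructed only by a persistently dominant pair, and the second only by long runs in which one individual has centrality close to $1/2$. For rooted topologies with centralities at most $g<1/2$, convergence occurs at rate $\rho(g)$, which is optimal for $n\ge2\lfloor1/g\rfloor$.

The optimal rate for smaller $n$ is not determined here. We have also compared trajectories only under a common sequence of topologies. Topologies chosen in response to the current self-weights require a separate analysis.

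## Appendix

**Lemma 6.** Let $\gamma\in\Delta_n$ with $g=\gamma_{[1]}<1/2$. Then $\gamma$ is the centrality vector of a rooted, row-stochastic matrix with zero diagonal. If $\gamma$ is positive, the matrix is irreducible.

*Proof.* Divide a circle of length one into arcs $I_i$ of lengths $\gamma_i$. Rotate the circle by a random amount, uniform on $[g,1-g]$. For $\gamma_i>0$, let $c_{ij}$ be the probability that a uniform point of $I_i$ is carried into $I_j$.

Every point moves a distance of at least $g$, so $c_{ii}=0$. Rotations preserve length, so $\gamma$ is stationary. A sum of sufficiently many independent rotations has positive density on the whole circle. Hence no union of arcs of total length strictly between zero and one is invariant, and the chain is irreducible on the support of $\gamma$.

For each $i$ with $\gamma_i=0$, set $c_{ij}=1$ for one $j$ in that support. ∎
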